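# Restricted likelihood ratio intervals for network meta-analysis with variance components: sharp worst-case tails and near-optimality for any number of studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations suggest that the likelihood ratio (LR) interval based on the restricted likelihood works well in network meta-analyses with few studies. Its theoretical support has been asymptotic. We give a finite-sample theory for normal models in which the covariance is a known matrix plus $q$ variance components ranging over a convex set.

We prove that the worst-case tail probability of the statistic for a treatment contrast, over all designs and numbers of studies, is that of $\chi^2_{2q+1}$, up to factors depending only on $q$. We also prove a converse. For small $\alpha$, every translation equivariant interval with coverage at least $1-\alpha$ contains, with high probability, the adjusted LR interval whose error level exceeds $\alpha$ by only a power of $\log(1/\alpha)$. This too holds uniformly over designs.

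As an application, we determine the exponent with which the shortest valid equivariant intervals grow as $\alpha\to0$. In two-arm networks with comparison-specific heterogeneity, it is governed by the minimum cut between the two treatments.

## 1 Introduction

Network meta-analysis (NMA) combines direct and indirect comparisons of several treatments, usually through a random effects model. A contrast often rests on a handful of studies of very different sizes. The heterogeneity is then poorly estimated, and the usual confidence intervals can miss their nominal level.

Noma et al. [11] and Kojima [7] address this problem by Bartlett-type adjustment. Kojima compares the Wald, LR and score statistics under both maximum likelihood and restricted maximum likelihood (REML). For the REML version of the LR statistic, he inserts the constrained mean into the restricted likelihood, extending a construction of Welham and Thompson [16]. Kosmidis et al. [8] obtain the same function in meta-regression as a bias-reducing penalized likelihood. This statistic performs best in Kojima's simulations, and he recommends it. An expansion in the number of studies, however, gives no guarantee for a given small network. It also does not show whether another method could do substantially better.

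Other work treats neighbouring questions. Michael et al. [9] and Sugasawa and Noma [14] calibrate tests for a given meta-analysis by Monte Carlo methods. Universal inference [15] obtains finite-sample validity by splitting the data. For variance parameters, Crainiceanu and Ruppert [4] derive exact null distributions with one component, and Shedden and Ekvall [12] obtain uniform asymptotic coverage. Chardon et al. [3] determine worst-case LR quantiles over all designs in logistic regression, up to constant factors. Bahadur [2] proves that the ordinary LR test is optimal as the sample size tends to infinity. To our knowledge, neither the worst-case tail of the restricted LR statistic for a fixed effect nor a finite-sample optimality property is known.

In this paper, we establish both for normal variance components models. First, each variance component costs exactly two degrees of freedom in the worst case. Second, no valid equivariant interval can improve on the adjusted LR interval by more than a logarithmic factor in the error level. The constants depend only on the number of components. No condition is imposed on the number of studies, the number of treatments, the within-study variances or the distance from the boundary.

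Section 2 introduces the model and the statistic. Section 3 gives the adjustment, and Section 4 compares the adjusted interval with all valid equivariant intervals. Section 5 applies the results to treatment networks, and Section 6 is a discussion. The proofs are in the Appendix.

## 2 The restricted LR statistic in the random effects meta-analysis model

### 2.1 Model

We consider the marginal model
$$
y\sim N(X\mu,\Sigma(\theta)),\qquad \Sigma(\theta)=R+\sum_{i=1}^q\theta_iG_i,\qquad \theta\in\Theta. \tag{2.1}
$$
Here $X$ is a known $N\times p$ matrix of rank $p<N$, and $R,G_1,\dots,G_q$ are known positive semidefinite matrices. The set $\Theta\subset[0,\infty)^q$ is convex, and $\Sigma(\theta)$ is positive definite on it. The parameter of interest is $\psi=r^T\mu$, where $r\ne0$.

The model includes:

- any network with a common heterogeneity variance, including multi-arm trials ($q=1$);
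- networks with treatment-specific variances or a random inconsistency component;
- two-arm networks with comparison-specific variances or an unstructured between-study covariance, where $\theta$ lists the variances of the $q$ observed comparisons;
- unbalanced nested and crossed mixed models with independent random effects ($R=0$).

The letter $C$ denotes positive constants that depend only on $q$ and may change between occurrences.

### 2.2 Statistic and confidence set

Following [7, 8], put
$$
l^{RL}(\mu,\theta)=-\tfrac12\left\{\log|\Sigma|+\log|X^T\Sigma^{-1}X|+(y-X\mu)^T\Sigma^{-1}(y-X\mu)\right\},
$$
$$
LR(x)=2\Big\{\sup_{\mu,\theta}l^{RL}(\mu,\theta)-\sup_{r^T\mu=x,\ \theta}l^{RL}(\mu,\theta)\Big\}.
$$
Let $\hat\mu(\theta)$ be the generalized least squares estimator. Write $\hat\psi(\theta)=r^T\hat\mu(\theta)$ and $h(\theta)^2=r^T(X^T\Sigma^{-1}X)^{-1}r$. The REML deviance is $\Delta(\theta)=2\{\sup l^{RL}-l^{RL}(\hat\mu(\theta),\theta)\}$. Maximizing over $\mu$ gives
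$$
LR(x)=\inf_{\theta\in\Theta}\left\{\Delta(\theta)+\frac{(\hat\psi(\theta)-x)^2}{h(\theta)^2}\right\}. \tag{2.2}
$$
The confidence set $\mathcal C(c)=\{x:LR(x)<c\}$ is therefore the union of the open intervals
$$
\hat\psi(\theta)\pm h(\theta)\sqrt{c-\Delta(\theta)},\qquad \Delta(\theta)<c. \tag{2.3}
$$
We call its convex hull the LR interval. The closed formula in [7] uses the single member of (2.3) at which $\theta$ is the estimate under the null hypothesis. Our coverage statements concern the whole union.

## 3 Adjustment for an arbitrary number of studies

Evaluating (2.2) at the true value $\theta^*$ gives
$$
LR(\psi)\le W+\Delta(\theta^*),\qquad W=\frac{(\hat\psi(\theta^*)-\psi)^2}{h(\theta^*)^2}. \tag{3.1}
$$
The variable $W$ is $\chi^2_1$ and is independent of $\Delta(\theta^*)$. In a regular large network, $\Delta(\theta^*)$ is approximately $\chi^2_q$. In a small network, each variance can also be underestimated by many orders of magnitude. We show that this at most doubles the degrees of freedom, and that (3.1) loses only a constant factor in the worst case.

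**Theorem 1.**

(a) *In every model (2.1), for all parameter values and all $c>0$,*
$$
P\{LR(\psi)\ge c\}\le C\,P(\chi^2_{2q+1}\ge c).
$$

(b) *For every $q$ and $c>0$, there are a model (2.1) and a parameter value for which*
$$
P\{LR(\psi)\ge c\}\ge C^{-1}P(\chi^2_{2q+1}\ge c).
$$
*The model can be taken to be a pairwise meta-analysis with $q$ classes of studies, each with its own heterogeneity variance. For $q=1$, it is an ordinary random effects meta-analysis.*

(c) *If $q=1$, the bound in (a) can be replaced by $P(\chi^2_3\ge c-\log4)$.*

For $0<\alpha\le1/e$, write $a=\log(1/\alpha)$. Let $c_\alpha$ be the upper $\alpha/C$ point of $\chi^2_{2q+1}$, with $C\ge1$ as in (a). Then $\mathcal C(c_\alpha)$ has coverage at least $1-\alpha$ in every model (2.1), and
$$
c_\alpha=2a+(2q-1)\log a+O(1). \tag{3.2}
$$
By (b), a critical value that is valid for all designs can be smaller than this only by a bounded amount.

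Part (c) gives an easy rule, since $7.815+\log4<2\log100$. With a common heterogeneity variance, the values of $\psi$ whose profile restricted likelihood exceeds $1/100$ of the maximum form a set with at least 95% coverage in every network.

## 4 Comparison with all valid equivariant intervals

An interval $[L,U]$, possibly unbounded, is *equivariant* if replacing $y$ by $y+X\beta$ adds $r^T\beta$ to both endpoints. It is *valid at level $\alpha$* if it covers $\psi$ with probability at least $1-\alpha$ for all $\mu$ and all $\theta\in\Theta$. The competing interval may be tailored to the design, to $\alpha$ and to any particular value of $\theta$.

Suppose that such an interval often excludes a point of (2.3). Transferring this event to the corresponding value of $\theta$ shows that the interval undercovers there. The difficulty is that this value depends on the data, and that $h(\theta)$ can vary by an arbitrary factor between values that the data cannot distinguish. The next theorem is nevertheless uniform over designs.

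**Theorem 2.** *In model (2.1), let $[L,U]$ be equivariant and valid at level $\alpha\le1/e$. Then, for all parameter values and all $c>0$,*
$$
P\{\mathcal C(c)\not\subset[L,U]\}\le C\,a^{2q+1/2}\,\alpha\,e^{c/2},\qquad a=\log(1/\alpha).
$$

Substituting (3.2) gives the following consequence.

**Corollary 1.** *Suppose also that $\alpha'=\alpha a^{3q+1}\le1/e$. Then $[L,U]$ contains $\mathcal C(c_{\alpha'})$ with probability at least $1-C/a$.*

Thus $\mathcal C(c_\alpha)$ is valid, and every valid equivariant interval contains, with high probability, the LR interval with a critical value $c_\alpha-O(\log c_\alpha)$.

None of the other five statistics in [7] satisfies the analogues of both theorems. Take $\Sigma=\theta I$, put $\nu=N-p$, and let $T$ be Student's statistic. The restricted LR statistic is $\nu\log(1+T^2/\nu)$. The ordinary LR statistic is $N\log(1+T^2/\nu)$, whose tail has order $e^{-c\nu/(2N)}$. The two Wald statistics have polynomial tails. These three violate Theorem 1(a). The two score statistics are bounded by $N$, so their confidence sets are the whole line for $c>N$, and they violate Theorem 2.

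## 5 Application to treatment networks

Student's interval with $d$ degrees of freedom has length of order $\alpha^{-1/d}$ as $\alpha\to0$. Our results identify the corresponding number for a contrast in a network.

Let $K$ be an $(N-p)\times N$ matrix of full rank with $KX=0$. For $J\subset\{1,\dots,q\}$, put $G_J=\sum_{i\in J}G_i$. Call $J$ *essential* if $b^TG_Jb>0$ for every $b$ with $X^Tb=r$. This means that no linear unbiased estimator avoids the components in $J$. Define
$$
d=\min\{\operatorname{rank}(KG_JK^T):J\text{ is essential}\}.
$$

**Corollary 2.** *Fix a model (2.1) with $R$ positive definite and $\Theta=[0,\infty)^q$, and fix the true parameters. Suppose that an essential set exists and that $d\ge1$. As $\alpha\to0$, the convex hull of $\mathcal C(c_\alpha)$ has length $\alpha^{-1/d+o(1)}$ almost surely. Every family of equivariant intervals valid at level $\alpha$ has length at least $\alpha^{-1/d+o_P(1)}$. Moreover:*

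(i) *If $q=1$ and $G_1$ is positive definite, then $d=N-p$.*

(ii) *In a connected two-arm network with a free heterogeneity variance for each comparison, $d+1$ is the smallest number of studies whose removal disconnects the two treatments being compared.*

Consider the ten-study network in Simulation 1 of [7]. With common heterogeneity, all contrasts have $d=7$. With comparison-specific heterogeneity, the contrasts of A, B and C with placebo have $d=5$, $3$ and $2$. In the twenty-study network of Simulation 2, the same change reduces $d$ from 14 to 1 for drugs D, E and F against placebo. The loss applies to every valid equivariant method.

## 6 Discussion

The results give a finite-sample reason for preferring the restricted LR statistic in variance components models. At small error levels, it determines to first order which values of a contrast a valid equivariant interval can exclude.

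The results have several limits. A critical value that serves all designs is conservative in large regular networks. For example, the $1/100$ rule replaces the multiplier 1.96 by 3.03, so Bartlett adjustment remains useful there. Apart from Theorem 1(c), we have not computed the constants. Theorem 2 is informative for small $\alpha$, and we do not claim that its power of $a$ is sharp. We assume normality and a known $R$ throughout.

Multi-arm networks with an unstructured between-study covariance are outside (2.1), and the proof does not extend to them. With two three-arm trials of the same design and $R=0$, the restricted likelihood is already unbounded. Finding the appropriate statistic for that model remains open.

## Appendix

### A.1 Notation and preliminary facts

Let $\varphi_A$ be the density of $N(0,A)$, and put $\|E\|_A=\|A^{-1/2}EA^{-1/2}\|_F$. If $\rho_j$ are the eigenvalues of $B^{-1}A$, define
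$$
S(A,B)=\sum_js(\rho_j),\qquad s(\rho)=\log\frac{1+\rho}{2\sqrt\rho}.
$$
Sra [13, Theorems 3.1 and 4.10] proves that $\sqrt S$ is a metric on positive definite matrices and that $S(A+D,B+D)\le S(A,B)$ for $D\succeq0$. The divergence is invariant under congruence. Direct calculation gives $\int\sqrt{\varphi_A\varphi_B}=e^{-S(A,B)/2}$, and $S(A,B)\le1$ if $\|A-B\|_B\le1/2$.

We have $\min\{1,(\rho-1)^2\}\le Cs(\rho)$ and $|\log\rho|\le2s(\rho)+\log4$. Hence $S(A,I)\le M$, with $M\ge1$, implies:

- **(F1)** $A-I$ is the sum of a matrix of rank at most $CM$ and a matrix of Frobenius norm at most $C\sqrt M$.
- **(F2)** The sum of $\log(1+\rho_j)$ over any $m$ eigenvalues of $A$ is at most $C(M+m)$.
- **(F3)** $e^{-4M}I\preceq A\preceq e^{4M}I$ and $\|A-I\|_F\le e^{CM}$.

Put $z=Ky$, $\Omega(\theta)=K\Sigma(\theta)K^T$ and $\Omega^*=\Omega(\theta^*)$. Define
$$
\ell_A=\log\frac{\varphi_A(z)}{\varphi_{\Omega^*}(z)},\qquad \ell_\theta=\ell_{\Omega(\theta)},\qquad\Lambda=\sup_{\theta\in\Theta}\ell_\theta.
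$$
The restricted likelihood is proportional to the likelihood of $z$ [6]. Therefore $\Delta(\theta)=2(\Lambda-\ell_\theta)$, and $\Delta(\theta^*)=2\Lambda\ge0$.

In A.5 and A.7 we bound the probability that some $\theta\in\Theta$ satisfies a strict inequality that is continuous in $\theta$. Such an event is the increasing union of the corresponding events for polytopes spanned by $\theta^*$ and finitely many points of a countable dense subset of $\Theta$. For these bounds, and for the lemmas, we may therefore assume that $\Theta$ is a compact polytope.

Let $\mathcal B_M=\{\theta\in\Theta:S(\Omega(\theta),\Omega^*)\le M\}$. Then
$$
\operatorname{conv}\mathcal B_M\subset\mathcal B_{(q+1)^2M}. \tag{A.1}
$$
To see this, write a point of the hull as a convex combination of $q+1$ points of $\mathcal B_M$, and replace these by $\theta^*$ one at a time. Each replacement moves the matrix by at most $\sqrt M$ in the metric $\sqrt S$.

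### A.2 Covering a variance components family

Let $A(\theta)=A_0+\sum_i\theta_iA_i$ have positive semidefinite coefficients and be positive definite on $\Theta$. An *$\varepsilon$-net* of a set is a collection of points $\theta^c$ such that every $\theta$ in the set satisfies $\|A(\theta)-A(\theta^c)\|_{A(\theta^c)}\le\varepsilon$ for one of them.

**Lemma 1.** *Let $\mathcal P\subset\Theta$ be compact, with $S(A(\theta),A(\theta'))\le M$ for all $\theta,\theta'\in\mathcal P$. Let $M\ge1$ and $0<\varepsilon\le1$.*

(a) *The set $\mathcal P$ has an $\varepsilon$-net of at most $C(M/\varepsilon)^q$ points of $\mathcal P$.*

(b) *If $\mathcal P$ is convex, its relative boundary has an $\varepsilon$-net of at most $C(M/\varepsilon)^{q-1}$ points of $\mathcal P$.*

*Proof.* We construct at most $CM/\varepsilon$ hyperplanes with the following property: if none of them strictly separates $\theta,\theta'\in\mathcal P$, then $\|A(\theta')-A(\theta)\|_{A(\theta)}\le\varepsilon$. Let $\eta=\varepsilon/C_0$, where $C_0\ge8$ is a sufficiently large constant depending on $q$.

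*The hyperplanes.* Let $q'$ be the dimension of the affine hull of $\mathcal P$. Choose $\theta^0,\dots,\theta^{q'}\in\mathcal P$ spanning a simplex of maximal volume. By Cramer's rule, every $\theta\in\mathcal P$ has the form
$$
\theta=\theta^0+\sum_j\gamma_j(\theta)(\theta^j-\theta^0),\qquad|\gamma_j(\theta)|\le1,
$$
with affine functions $\gamma_j$. Take level sets of each $\gamma_j$ at spacing $\eta/\sqrt M$.

Next, let $\bar\theta_i=\max_{\mathcal P}\theta_i$, attained at $\theta^{(i)}$. Ignore indices with $\bar\theta_i=0$. Put
$$
u_i=\theta_i+e^{-4M}\bar\theta_i,\qquad t_i=\log(6\bar\theta_i/u_i)\in[1,6M].
$$
Take level sets of each $\sqrt{t_i}$ at spacing $\eta/\sqrt M$. These are also hyperplanes, and the total number is at most $CM/\eta$.

*The distance between unseparated points.* Fix such a pair $\theta,\theta'$. Normalize by congruence so that $A(\theta)=I$, and put $E=A(\theta')-I$. By (F1), there is an orthogonal projection $\Pi$ of rank at most $CM$ such that
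$$
\|(I-\Pi)(A(\theta^j)-I)\|_F\le C\sqrt M\qquad(0\le j\le q').
$$
Expanding $E$ in the coordinates $\gamma_j$ gives $\|(I-\Pi)E\|_F\le C\eta$.

To bound $\Pi E$, note that $\theta_iA_i\preceq I$ and $\bar\theta_iA_i\preceq A(\theta^{(i)})\preceq e^{4M}I$. Consequently,
$$
u_iA_i\preceq2I,\qquad u_iA_i\preceq6e^{-t_i}A(\theta^{(i)}).
$$
Let $\rho_j$ be the $j$th largest eigenvalue of $A(\theta^{(i)})$. The $j$th largest eigenvalue of $u_iA_i$ is then at most
$$
6\min(1,e^{-t_i}\rho_j)\le6\log(1+\rho_j)/t_i,
$$
by concavity of the logarithm. By (F2),
$$
\|\Pi u_iA_i\|_F^2\le2\operatorname{tr}(\Pi u_iA_i)\le CM/t_i.
$$
The spacing gives $|t_i'-t_i|\le3\eta\sqrt{t_i/M}\le1$. Hence
$$
|\theta_i'-\theta_i|=u_i|e^{t_i-t_i'}-1|\le6\eta u_i\sqrt{t_i/M}.
$$
It follows that $\|\Pi E\|_F\le\sum_i|\theta_i'-\theta_i|\,\|\Pi A_i\|_F\le C\eta$. This proves the required property.

*Counting.* An arrangement of $n$ hyperplanes has $O(n^q)$ cells, which proves (a).

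For (b), we use a cell count of the kind familiar from zone theorems [1]. Work in the affine hull of $\mathcal P$, with the induced arrangement. Consider each positive-dimensional flat $F$ of the arrangement that meets $\mathcal P$, including the whole space. Mark the point of $F\cap\mathcal P$ nearest the origin. If $F$ is a line, also mark the endpoints of $F\cap\mathcal P$. Each such flat is an intersection of at most $q'-1$ hyperplanes, so there are $O(n^{q-1})$ marked points.

Every relative boundary point lies in a closed cell $\mathcal Q$ not contained in $\mathcal P$. It suffices to find a marked point in $\mathcal Q$. Let $x$ be the point of $\mathcal Q\cap\mathcal P$ nearest the origin, and let $F$ be the intersection of the hyperplanes through $x$. If $\dim F>0$, then $x$ minimizes the norm locally, and hence globally, on $F\cap\mathcal P$, so it is marked.

Otherwise $x$ is a vertex of $\mathcal Q$. The union of the bounded and unbounded edges of $\mathcal Q$ is connected and has convex hull $\mathcal Q$. Some edge therefore meets both $\mathcal P$ and its complement. That edge contains a marked endpoint. ∎

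### A.3 Bounding nearby densities

The next lemma bounds a whole family of line segments by finitely many segments.

**Lemma 2.** *Let $A\succ0$ and $0<\beta\le1/2$. Let $\mathcal L$ be a linear space of symmetric matrices of dimension at most $q+1$. There are at most $2q+2$ matrices $B_v$, with $\|B_v-A\|_A\le\beta$, such that*
$$
\varphi_{D+t(A+E)}\le2\max_v\varphi_{D+tB_v}
$$
*pointwise, for all $D\succeq0$, $t>0$ and $E\in\mathcal L$ with $\|E\|_A\le\beta/(2\sqrt{q+1})$.*

*Proof.* We may assume $\mathcal L\ne\{0\}$. Let $E_v$ run through $\pm\beta/2$ times a basis of $\mathcal L$ that is orthonormal for $\|\cdot\|_A$. Every admissible $E$ lies in their convex hull. Put
$$
B_v=A+E_v+2E_vA^{-1}E_v.
$$
Then $\|B_v-A\|_A\le\beta/2+\beta^2/2\le\beta$.

Normalize so that $D+tA=I$. Put $F=tE$, $F_v=tE_v$ and $H_v=2F_v(tA)^{-1}F_v$. Since $tA\preceq I$, the Frobenius norms of $F$ and $F_v$ are at most $1/4$. For the same reason, $H_v\succeq2F_v^2$ and $\operatorname{tr}H_v\le2\|E_v\|_A^2\le1/8$.

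Fix a vector $x$, and write $j(B)=\log|B|+x^TB^{-1}x$. For $|u|\le1/2$, we have
$$
u-u^2\le\log(1+u)\le u,\qquad (1+u+2u^2)^{-1}\le1-u\le(1+u)^{-1}.
$$
These inequalities and $\log|B|\le\operatorname{tr}(B-I)$ give
$$
j(I+F)\ge\operatorname{tr}F+x^T(I-F)x-\tfrac1{16},
$$
$$
j(I+F_v+H_v)\le\operatorname{tr}F_v+x^T(I-F_v)x+\tfrac18.
$$
The first right-hand side is affine in $F$. Thus $j(I+F)\ge\min_vj(I+F_v+H_v)-3/16$. The claim follows because $e^{3/32}<2$. ∎

### A.4 Line segments and distant parameters

The following argument counts upcrossings, in the manner of Davies [5], and bounds the count by convexity after a change of measure.

**Lemma 3.** *For every $B\succ0$ and $k>0$,*
$$
P\Big\{\max_{0\le t\le1}\ell_{(1-t)\Omega^*+tB}\ge k\Big\}\le e^{-k}.
$$

*Proof.* Normalize so that $\Omega^*=I$ and $B=\operatorname{diag}(1+x_j)$. Put $\rho_j=1+tx_j$, and denote the process by $\ell(t)$. For a continuous $f\ge0$ with compact support in $(0,\infty)$,
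$$
\int_0^{\max\ell}f(u)e^u\,du\le\int_0^1f(\ell(t))e^{\ell(t)}\,\ell'(t)_+\,dt. \tag{A.2}
$$
Take expectations. For fixed $t$, the factor $e^{\ell(t)}$ changes the distribution of $z$ to that of $(\sqrt{\rho_j}\,\xi_j)_j$, where $\xi\sim N(0,I)$. Under this substitution, $\ell(t)$ becomes
$$
g(t)=\tfrac12\sum_j(tx_j\xi_j^2-\log\rho_j),
$$
and $\ell'(t)$ becomes
$$
\tfrac12\sum_j\frac{x_j}{\rho_j}(\xi_j^2-1)=g'(t)-\frac t2\sum_j\frac{x_j^2\xi_j^2}{\rho_j}\le g'(t).
$$
The function $g$ is convex and $g(0)=0$, so $g'>0$ wherever $g>0$. The expected right side of (A.2) is therefore at most $E\int_0^1f(g(t))g'(t)\,dt\le\int f$.

Since $f$ is arbitrary, $e^uP(\max\ell>u)\le1$ for almost every $u>0$. Let $u$ increase to $k$. ∎

**Lemma 4.** *For $M\ge1$ and real $k$,*
$$
P\{\ell_\theta>k\text{ for some }\theta\in\Theta\setminus\mathcal B_M\}\le Ce^{-k/2-M/8}.
$$

*Proof.* Put $M_j=2^jM$, and consider the shell $M_j\le S(\Omega(\theta),\Omega^*)\le2M_j$. Apply Lemma 1(a), and then Lemma 2 with $\beta=1/2$, $D=0$ and $t=1$ at each net point. We obtain at most $CM_j^q$ matrices $B_v$ such that $\ell_\theta\le\log2+\max_v\ell_{B_v}$ on the shell.

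The triangle inequality gives $S(B_v,\Omega^*)\ge(\sqrt{M_j}-1)^2\ge M_j/2-1$. Markov's inequality for $e^{\ell_{B_v}/2}$ then bounds the contribution of the shell by $CM_j^qe^{-k/2-M_j/4}$. Sum over $j\ge0$. ∎

### A.5 Proof of Theorem 1(a) and (c)

We first show that
$$
P(\Lambda>k)\le C(1+k)^{q-1}e^{-k},\qquad k\ge0. \tag{A.3}
$$
We may assume $k\ge1$. By Lemma 4, parameters outside $\mathcal B_{4k}$ contribute at most $Ce^{-k}$.

Let $\mathcal P=\operatorname{conv}\mathcal B_{4k}$. If $\mathcal P=\{\theta^*\}$, nothing remains to prove. Otherwise every point of $\mathcal P$ is $(1-t)\theta^*+t\theta'$, with $0\le t\le1$ and $\theta'$ on the relative boundary. By (A.1) and Lemma 1(b), that boundary has a $1/(4\sqrt{q+1})$-net of at most $Ck^{q-1}$ points.

Apply Lemma 2 at these points, with $\beta=1/2$ and $D=(1-t)\Omega^*$. This gives at most $Ck^{q-1}$ deterministic matrices $B_v$ such that
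$$
\sup_{\theta\in\mathcal P}\ell_\theta\le\log2+\max_v\max_{0\le t\le1}\ell_{(1-t)\Omega^*+tB_v}.
$$
Lemma 3 and the union bound prove (A.3).

The right side of (A.3) is at most $CP(\chi^2_{2q}>2k)$. The estimator $\hat\psi(\theta^*)$ is uncorrelated with $z$, so $W$ is independent of $\Lambda$. Conditioning on $W$ in (3.1) proves (a).

If $q=1$, then $\Theta$ is the union of two segments starting at $\theta^*$. Lemma 3 gives
$$
P(2\Lambda>u)\le\min(1,2e^{-u/2})=P(\chi^2_2+\log4>u),
$$
which proves (c). ∎

### A.6 Proof of Theorem 1(b)

By monotonicity in $c$, it suffices to treat large $c$. Let $X$ be a column of ones, $r=1$, $\Theta=[0,\infty)^q$ and $n=\lceil c^2\rceil$. Class $i$ contains two studies $y_{i1},y_{i2}$ with within-study variance $e^{-2c}$. Class 1 also contains $n$ studies with within-study variance $n/c$. Let $\bar y$ be the mean of these $n$ studies, and let $Q$ be $c/n$ times their centred sum of squares. The true parameters are $\mu=0$ and $\theta_i=1$.

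Put $v_i=\theta_i+e^{-2c}$ and $\kappa=1+c\theta_1/n$. Up to an additive constant, $-2l^{RL}$ equals
$$
\begin{aligned}
J(\mu,\theta)={}&\sum_i\left\{2\log v_i+\frac{(y_{i1}-\mu)^2+(y_{i2}-\mu)^2}{v_i}\right\}+(n-1)\log\kappa\\
&+\frac{Q+c(\bar y-\mu)^2}{\kappa}+\log\Big(1+\frac{2\kappa}c\sum_i\frac1{v_i}\Big).
\end{aligned}
$$
For $i\ge2$, put $D_i=(y_{i1}-y_{11})^2+(y_{i2}-y_{11})^2$. Let $\varepsilon\in(0,1)$ be a small constant depending on $q$. Consider the event
$$
Q\le n-1-c,\qquad \tfrac14\le\bar y\le\tfrac12,\qquad |y_{11}-\bar y|\le c^{-1/2},
$$
$$
e^{-c/(8q)}\le D_i\le\tfrac1{100}\ \ (i\ge2),\qquad
|y_{12}-y_{11}|\le\delta:=\frac{\varepsilon\sqrt c\,e^{-c(1-\bar y^2)/2}}{\prod_{i\ge2}D_i}.
$$
For large $c$, on this event all $y_{ij}$ lie in $[1/10,1]$, and
$$
e^{-2c}\le\delta^2\le ce^{-c/2}\le\min(1/c,D_2,\dots,D_q).
$$

Take $\mu=0$. Each term in the first sum of $J$ is then bounded below by a constant. Also $Q+c\bar y^2\le n-1$, so $(n-1)\log\kappa+(Q+c\bar y^2)/\kappa$ increases on $\kappa\ge1$. Thus
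$$
\inf_\theta J(0,\theta)\ge Q+c\bar y^2-C.
$$
Now take $\mu=y_{11}$, $v_1=\delta^2$ and $v_i=D_i$ for $i\ge2$. Then
$$
J\le4\log\delta+2\sum_{i\ge2}\log D_i-\log(c\delta^2)+Q+C=2\log\varepsilon-c(1-\bar y^2)+Q+C.
$$
Hence $LR(0)\ge c-2\log\varepsilon-C\ge c$ when $\varepsilon$ is small enough.

It remains to bound the probability of the event. The variable $Q\sim(1+c/n)\chi^2_{n-1}$ is independent of $\bar y$ and the $y_{ij}$, and $P(Q\le n-1-c)\to\Phi(-\sqrt2)>0$. The density of $\bar y$ is at least $C^{-1}\sqrt c\,e^{-c\bar y^2/2}$. The densities of the $y_{ij}$ are bounded below on $[0,1]$.

Integrate first over $y_{12}$, then over the pairs $(y_{i1},y_{i2})$, whose area element is $\pi\,dD_i$, and then over $y_{11}$. The probability is at least
$$
C^{-1}\int_{1/4}^{1/2}\sqrt c\,e^{-cu^2/2}\cdot c^{-1/2}\cdot\sqrt c\,e^{-c(1-u^2)/2}\Big(\frac c{8q}-\log100\Big)^{q-1}du.
$$
This is at least $C^{-1}c^{q-1/2}e^{-c/2}$, the order of $P(\chi^2_{2q+1}\ge c)$. ∎

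### A.7 Proof of Theorem 2

We may assume $c\le2a$, since otherwise the bound is trivial. By equivariance, take $\mu=0$. It suffices to treat the lower endpoint, because replacing $r$ by $-r$ handles the upper one.

Fix $b$ with $X^Tb=r$, and put $w=b^Ty$. Equivariance gives $L=w+f(z)$ for some function $f$. Let $\Gamma(\theta)$ be the covariance of $(w,z)$. It is a family of the type considered in A.2. Validity gives
$$
P_{\Gamma(\theta)}\{w+f(z)>0\}\le\alpha\qquad(\theta\in\Theta), \tag{A.4}
$$
where $P_\Gamma$ denotes probability under $N(0,\Gamma)$.

For any positive definite $\Gamma$ of this size, let $\Omega_\Gamma$ be its $z$-block. Let $m_\Gamma(z)$ and $h_\Gamma^2$ be the conditional mean and variance of $w$ given $z$. Put $T_\Gamma(x)=\{w-x-m_\Gamma(z)\}/h_\Gamma$ and
$$
\Psi_\Gamma(x)=\exp\{\ell_{\Omega_\Gamma}-T_\Gamma(x)^2/2\}
=\sqrt{2\pi}\,h_\Gamma\frac{\varphi_\Gamma(w-x,z)}{\varphi_{\Omega^*}(z)}. \tag{A.5}
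$$
For $\Gamma=\Gamma(\theta)$, we have $w-m_\Gamma(z)=\hat\psi(\theta)$ and $h_\Gamma=h(\theta)$. Since $\Delta(\theta)\ge-2\ell_\theta$, it suffices by (2.2) to bound the probability that
$$
\Psi_{\Gamma(\theta)}(x)>e^{-c/2}\quad\text{for some }\theta\in\Theta\text{ and some }x<L. \tag{A.6}
$$

**Step 1: localization.** Inequality (A.6) implies $\ell_\theta>-a$. Put $M=12a$. By Lemma 4, parameters outside $\mathcal P=\operatorname{conv}\mathcal B_M$ contribute at most $C\alpha$.

**Step 2: a set of bounded diameter for the joint model.** Put $\beta=1/(2a)$ and $\varepsilon=\beta/(6\sqrt{q+1})$. Let $\theta^\circ$ be the centroid of $\mathcal P$, and put $\Gamma^\circ=\Gamma(\theta^\circ)$. Minkowski's centroid theorem states that $\theta^\circ+(\theta^\circ-\theta)/q\in\mathcal P$ for all $\theta\in\mathcal P$. Positivity of $\Gamma$ at this point gives $\Gamma(\theta)\preceq(q+1)\Gamma^\circ$.

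Let $\lambda=e^{-C_1M}\le1/2$, with $C_1$ chosen in Step 3. For $\theta\in\mathcal P$, define $\theta'=(1-\lambda)\theta+\lambda\theta^\circ\in\mathcal P$. Then
$$
\lambda\Gamma^\circ\preceq\Gamma(\theta')\preceq(q+1)\Gamma^\circ.
$$
The eigenvalues of $\Gamma(\theta')$ relative to $\Gamma^\circ$ interlace those of $\Omega(\theta')$ relative to $\Omega(\theta^\circ)$. The function $s$ decreases on $(0,1]$ and increases on $[1,\infty)$. Compare each non-extreme eigenvalue with its interlacing neighbour on the side away from 1. Together with (A.1), this gives
$$
S(\Gamma(\theta'),\Gamma^\circ)\le S(\Omega(\theta'),\Omega(\theta^\circ))+2\max\{s(\lambda),s(q+1)\}\le CM.
$$
By Lemma 1(a), the set of points $\theta'$ has an $\varepsilon$-net for $\Gamma$ of at most $Ca^{2q}$ points $\theta^c\in\Theta$.

**Step 3: reduction to finitely many covariances.** Let $e_1$ be the coordinate vector of $w$. We claim that for each $\theta\in\mathcal P$ there is $\tau\ge0$ such that
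$$
\tilde\Gamma=\Gamma(\theta)+\tau e_1e_1^T\quad\text{satisfies}\quad\|\tilde\Gamma-\Gamma(\theta')\|_{\Gamma(\theta')}\le\varepsilon. \tag{A.7}
$$
Change coordinates by regressing $w$ on $z$ and standardizing, so that $\Gamma(\theta')=I$. This multiplies $e_1e_1^T$ by a positive scalar. In these coordinates, write
$$
\Gamma^\circ=\begin{pmatrix}g&u^T\\u&D\end{pmatrix},\qquad
\Gamma(\theta)-I=\frac\lambda{1-\lambda}(I-\Gamma^\circ).
$$
We have $g\le1/\lambda$. By (A.1) and (F3), $\|D-I\|_F\le e^{CM}$, where this $C$ does not depend on $C_1$. Positive definiteness gives $|u|^2\le g\|D\|_{\rm op}\le e^{CM}/\lambda$.

After adding $\lambda g(1-\lambda)^{-1}e_1e_1^T$, the difference from $I$ has Frobenius norm at most
$$
2\lambda(1+\sqrt2|u|+\|D-I\|_F)\le\sqrt\lambda\,e^{CM}.
$$
This is at most $\varepsilon$ when $C_1$ is large enough, which proves (A.7).

Adding $\tau e_1e_1^T$ increases $h_\Gamma$ and leaves $m_\Gamma$ and $\Omega_\Gamma$ unchanged. Hence $\Psi_{\tilde\Gamma}\ge\Psi_{\Gamma(\theta)}$. For a net point $\theta^c$ close to $\theta'$,
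$$
\|\tilde\Gamma-\Gamma(\theta^c)\|_{\Gamma(\theta^c)}\le(1+\varepsilon)\varepsilon+\varepsilon\le3\varepsilon.
$$
This difference lies in the span of $e_1e_1^T$ and the $q$ coefficient matrices of $\Gamma$. Apply Lemma 2 at each $\Gamma(\theta^c)$ with this span, $D=0$ and $t=1$. Call the resulting matrices $\Gamma_v$.

For the matrices attached to $\theta^c$, we have $\tilde\Gamma\preceq3\Gamma_v$, so $h_{\tilde\Gamma}\le\sqrt3\,h_{\Gamma_v}$. By (A.5),
$$
\Psi_{\Gamma(\theta)}(x)\le4\max_v\Psi_{\Gamma_v}(x)\qquad(\theta\in\mathcal P,\ x\in\mathbb R). \tag{A.8}
$$
There are at most $Ca^{2q}$ matrices $\Gamma_v$, and they are deterministic.

**Step 4: approximate validity at these covariances.** Let $1+x_j$ be the eigenvalues of $\Gamma_v$ relative to its $\Gamma(\theta^c)$. Then $\sum x_j^2\le1/(4a^2)$. Gaussian integration, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, give
$$
\begin{aligned}
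\int\varphi_{\Gamma_v}^a\,\varphi_{\Gamma(\theta^c)}^{1-a}
&=\prod_j(1+x_j)^{-(a-1)/2}\{1-(a-1)x_j\}^{-1/2}\\
&\le\exp\Big\{\tfrac12a(a-1)\sum_jx_j^2\Big\}\le e^{1/8}.
\end{aligned}
$$
By Hölder's inequality and (A.4),
$$
P_{\Gamma_v}\{w+f(z)>0\}\le e^{1/8}\alpha^{1-1/a}\le4\alpha.
$$
Equivalently, under the true distribution, the variable
$$
Y_v=e^{\ell_v}\,\Phi\!\left(\frac{m_{\Gamma_v}(z)+f(z)}{h_{\Gamma_v}}\right),\qquad\ell_v=\ell_{\Omega_{\Gamma_v}},
$$
has expectation at most $4\alpha$.

**Step 5: conclusion.** Suppose that $\Psi_{\Gamma_v}(x)>e^{-c/2}/4$ for some $x<L$, and put $T=T_{\Gamma_v}(x)$. Since $f(z)>x-w$, the argument of $\Phi$ in $Y_v$ exceeds $-T$. The lower bound for the normal tail gives
$$
Y_v\ge e^{\ell_v}\Phi(-|T|)\ge\frac{e^{-c/2}}{C(1+|T|)}.
$$
Markov's inequality gives $P(\ell_v>a)\le\alpha$. Outside that event, $T^2/2\le2a+\log4$, so $Y_v\ge e^{-c/2}/(C\sqrt a)$. A second application of Markov's inequality bounds the probability for this $v$ by $C\sqrt a\,\alpha e^{c/2}$. Summing over $v$, and using (A.8) and Step 1, proves the theorem. ∎

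### A.8 Proof of Corollary 2

In this subsection, constants may depend on the design and the observed data. We show that
$$
LR(x)=d\log x^2+O(1)\qquad(|x|\to\infty). \tag{A.9}
$$
With $Q_\theta(u)=u^T\Gamma(\theta)^{-1}u$, we have
$$
LR(x)=\text{constant}+\inf_\theta\{\log|\Omega(\theta)|+Q_\theta(w-x,z)\}.
$$
Now $Q_\theta(x,0)=x^2/h(\theta)^2$ and $Q_\theta(w,z)\le Q_0(w,z)$. Uniformly in $\theta$, the quadratic term therefore lies between $x^2/(2h(\theta)^2)-O(1)$ and $2x^2/h(\theta)^2+O(1)$.

For the upper bound, take an essential $J$ attaining $d$. Set $\theta_i=x^2$ on $J$ and $\theta_i=0$ elsewhere. Then $h(\theta)^2\ge x^2\min_{X^Tb=r}b^TG_Jb$, and this minimum is attained and positive. Also $\log|\Omega(\theta)|=d\log x^2+O(1)$.

For the lower bound, fix $\theta$. Let $t$ be its largest coordinate value for which $\{i:\theta_i\ge t\}$ is essential. Some linear unbiased estimator avoids all components with $\theta_i>t$. There are finitely many index sets, so uniformly in $\theta$,
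$$
h(\theta)^2=O(1+t),\qquad \log|\Omega(\theta)|\ge d\log(1+t)-O(1).
$$
Minimizing the resulting bound over $t\ge0$ proves (A.9).

The convex hull of $\mathcal C(c)$ thus has length of order $e^{c/(2d)}$. Both $c_\alpha$ and $c_{\alpha'}$ equal $2a+O(\log a)$. The two statements on length now follow from Corollary 1. Part (i) is immediate.

For (ii), regard the studies as edges of a multigraph. Linear unbiased estimators are unit flows between the two treatments. Hence $J$ is essential exactly when deleting its edges separates them.

The rows of $K$ span the cycle space. If deleting the $n_J$ edges of $J$ leaves $k_J$ connected components, the dimension of that space falls by
$$
\operatorname{rank}(KG_JK^T)=n_J-k_J+1.
$$
This rank is monotone in $J$. A minimal separating set of edges consists of whole comparisons and leaves exactly two components. Therefore $d$ is the size of a minimum cut minus one. ∎
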